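\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newcommand{\dd}{{\mathrm d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RKL}{R_{\mathrm{KL}}^{N,M}}
\newcommand{\qC}{q_{\mathrm{CNML3}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Symmetry Proof of the Relation Between the Conditional Normalized Maximum Likelihood Distribution and the Latent Information Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Kojima and Komaki on the third conditional normalized maximum likelihood distribution (CNML3). The theorem says that the Bayes projection divergence of CNML3 and the conditional mutual information add up, asymptotically, to a quantity that is free of the prior. Summing over the cyclic shifts of the sample gives an exact formula for this quantity, from which the limit can be read off. Three of the five original conditions, namely Lipschitz continuity, consistency, and an envelope bound, are thereby removed. They are used only if ties in the likelihood are broken according to the order of the data. We cover that case by one pointwise inequality, so the theorem is obtained in full.
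\end{abstract}

\section{Introduction}
We consider the prediction of $y^M=(y_1,\ldots,y_M)$ from $x^N=(x_1,\ldots,x_N)$. All $n:=N+M$ variables are drawn independently from one member of a model $\{p(z|\theta)\mid \theta\in\Theta\subset\mathbf{R}^d\}$ of densities with respect to a $\sigma$-finite measure $\mu$ on a space $X$. We write $p(z^k|\theta)$ for the product density and $\E_\theta$ for the expectation under $\theta$. The KL risk of a predictive density $q(y^M|x^N)$ is
\[
\RKL(\theta,q):=\E_\theta\log\frac{p(y^M|\theta)}{q(y^M|x^N)}.
\]

Two approaches to minimax prediction are relevant here. The first uses the latent information priors (LIPs) of \cite{Komaki2011}, which are least favorable for the KL risk. The second descends from the normalized maximum likelihood distribution of \cite{Shtarkov1987}. Of its three conditional versions in \cite{Grunwald2007}, we study the third:
\[
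\qC(y^M|x^N):=\frac{p(y^M|\hat\theta(x^N,y^M))}{Z(x^N)},\qquad
Z(x^N):=\int_{X^M}\dd\mu(y^M)\,p(y^M|\hat\theta(x^N,y^M)),
\]
where $\hat\theta$ is the maximum likelihood estimator (MLE).

\citet[Theorem 1]{KojimaKomaki2014} connected the two approaches. Under five conditions A1--A5, they showed that the function minimized by the Bayes projection of CNML3 and the function maximized by an LIP have an asymptotically constant sum, for fixed $N$ and $M\to\infty$. Theirs is the only earlier proof known to us. Its substance is their Lemma 2, which says that the expected log-likelihood ratio of $y^M$ at the MLE of the whole sample tends to $d/2$. To prove it, they compare samples of sizes $M$ and $N+M$, split the sample space according to the position of the MLE, bound a tail probability, and apply H\"older's inequality to each part.

We replace this analysis by counting. The MLE treats the $n$ variables alike, so any $M$ of them carry exactly the fraction $M/n$ of the expected log-likelihood ratio of the whole sample. The gain is twofold. First, there is no remainder to estimate, and conditions A1--A3 disappear. Second, the result is an identity for finite $N$ and $M$. The argument applies whenever the MLE is determined by the likelihood function. We also treat MLEs that break ties by the order of the data, so that no hypothesis is added to the original theorem.

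Exchangeability is a standard tool in learning theory; see \cite{BousquetElisseeff2002} and, for leave-one-out averages of the logarithmic loss, \cite{FogelFeder2025}. The closest use of it is by \citet[Theorems 1 and 2]{MourtadaGaiffas2022}. Without covariates and penalty, their sample minmax predictor is CNML3 with $M=1$, and they bounded its excess risk by the expectation of $\log Z(x^N)$. In a well-specified model, our Lemma \ref{lem:symmetry} extends this bound to all $M$ and identifies the gap exactly. The decomposition \eqref{eq:bayes} below is the classical one behind the optimality of Bayesian predictive densities \citep{Aitchison1975}, and it is also the first step of Kojima and Komaki.

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:main} contains the theorem, its proof, and two examples, and Section \ref{sec:conclusion} is a summary. The estimate for order-dependent tie-breaking is in Appendix \ref{sec:appendix}.

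\section{Preliminaries}\label{sec:prelim}
Fix a compact subset $K$ of the interior of $\Theta$ such that $p(z|\theta)>0$ for all $z\in X$ and $\theta\in K$, and let $\mathcal{P}_K$ be the set of priors supported in $K$. As in \cite{KojimaKomaki2014}, an MLE is supposed to exist for every sample. Both $\hat\theta$ and $(z,\theta)\mapsto p(z|\theta)$ are understood to be measurable.

\subsection{Bayes Projection and Latent Information Priors}
For $\pi\in\mathcal{P}_K$, put $p_\pi(z^k):=\int\dd\pi(\theta)p(z^k|\theta)$ and $p_\pi(y^M|x^N):=p_\pi(x^N,y^M)/p_\pi(x^N)$. Let $\E_\pi$ denote the expectation when $\theta$ is first drawn from $\pi$. The Bayes projection divergence of a positive predictive density $q$ and the conditional mutual information are, respectively,
\[
D_{K,q}^{N,M}(\pi):=\E_\pi\log\frac{p_\pi(y^M|x^N)}{q(y^M|x^N)},\qquad
\RKL(\pi,p_\pi):=\E_\pi\log\frac{p(y^M|\theta)}{p_\pi(y^M|x^N)}.
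\]
A minimizer of the former gives the Bayes projection $p_\pi$ of $q$, and a maximizer of the latter is an LIP. The logarithms here and in the KL risk have integrable negative parts, because each has the form $\log U$ where $1/U$ has mean one, and $(\log U)^-\leq 1/U$. We may therefore add the two expectations:
\begin{equation}\label{eq:bayes}
D_{K,q}^{N,M}(\pi)+\RKL(\pi,p_\pi)=\int_K\dd\pi(\theta)\,\RKL(\theta,q).
\end{equation}

\subsection{KL Risk of CNML3}
For $\theta\in K$ and $t\in\Theta$, define
\[
\ell_\theta(z^k;t):=\log\frac{p(z^k|t)}{p(z^k|\theta)},\qquad
G_k(\theta):=\E_\theta\,\ell_\theta(z^k;\hat\theta(z^k)),\qquad
B_\theta:=\ell_\theta(y^M;\hat\theta(x^N,y^M)).
\]
The integrand of $G_k$ is nonnegative. Since the maximized likelihood is positive, $B_\theta$ is finite and $Z>0$. The definition of CNML3 can be written as
\[
\log\frac{p(y^M|\theta)}{\qC(y^M|x^N)}=\log Z(x^N)-B_\theta .
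\]
Hence, if $\log Z(x^N)$ is integrable under $\theta$, then so is the positive part of $B_\theta$, and
\begin{equation}\label{eq:risk}
\RKL(\theta,\qC)=\E_\theta\log Z(x^N)-\E_\theta B_\theta .
\end{equation}

\section{Main Results}\label{sec:main}
We first list the conditions of \cite{KojimaKomaki2014}. Let $\delta>0$ be such that $K_\delta:=\{t\in\Theta\mid \mathrm{dist}(t,K)\leq\delta\}$ lies in the interior of $\Theta$, and let $\|\cdot\|_{\theta,\alpha}$ be the $L^\alpha$ norm under $\theta$. The exponents satisfy $\alpha,\beta\in[1,\infty]$, $1/\alpha+1/\beta=1$, and $r\in(1,\infty]$.

\begin{description}
\item[A1.] There is $L:X\to\mathbf{R}_+$ with $\sup_{\theta\in K}\|L\|_{\theta,\alpha}<\infty$ such that
\[
|\log p(z|t_1)-\log p(z|t_2)|\leq L(z)|t_1-t_2|,\qquad z\in X,\quad t_1,t_2\in K_\delta.
\]
\item[A2.] $\sup_{\theta\in K}\|\hat\theta(z^k)-\theta\|_{\theta,\beta}\to0$ as $k\to\infty$.
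\item[A3.] There is $T:X\to\mathbf{R}_+$ with $\sup_{\theta\in K}\|T\|_{\theta,r}<\infty$ such that $\ell_\theta(z;\hat\theta(z))\leq T(z)$ for all $z\in X$ and $\theta\in K$.
\item[A4.] $\sup_{\theta\in K}|G_k(\theta)-d/2|\to0$ as $k\to\infty$.
\item[A5.] There are real constants $C^{N,M}$ such that $\sup_{\theta\in K}|\E_\theta\log Z(x^N)-C^{N,M}|\to0$ as $M\to\infty$.
\end{description}

\begin{remark}
\upshape
We call $\hat\theta$ {\it symmetric} if it is unchanged by permutations of the sample. The likelihood function has this invariance. Thus $\hat\theta$ is symmetric if the maximizer is unique, as it is in every example of \cite{KojimaKomaki2014}, and also if ties are broken by any rule that looks only at the likelihood function.
\end{remark}

The following identity is the key step.

\begin{lemma}\label{lem:symmetry}
Let $\hat\theta$ be symmetric, and let $\log Z(x^N)$ be integrable under $\theta\in K$. Then
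\[
\E_\theta B_\theta=\frac{M}{N+M}\,G_{N+M}(\theta).
\]
\end{lemma}
\begin{proof}
Let $B^{(1)},\ldots,B^{(n)}$ be the values of $B_\theta$ at the $n$ cyclic shifts of $z^n=(x^N,y^M)$. All shifts have the same MLE, and each $z_i$ falls in the last $M$ positions in exactly $M$ of them. Therefore
\[
B^{(1)}+\cdots+B^{(n)}=M\sum_{i=1}^n\ell_\theta(z_i;\hat\theta(z^n))=M\,\ell_\theta(z^n;\hat\theta(z^n)).
\]
Each $B^{(s)}$ is distributed as $B_\theta$, whose positive part is integrable. Taking expectations gives $n\,\E_\theta B_\theta=M\,G_n(\theta)$.
\end{proof}

The next lemma is needed only when $\hat\theta$ is not symmetric. It is Lemma 2 of \cite{KojimaKomaki2014}, and we prove it in a few lines in Appendix \ref{sec:appendix}.

\begin{lemma}\label{lem:ties}
For any MLE satisfying A1--A4, $\sup_{\theta\in K}|\E_\theta B_\theta-d/2|\to0$ as $M\to\infty$.
\end{lemma}

We now come to the main theorem.

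\begin{theorem}\label{thm:main}
Fix $N$ and assume A4 and A5. If $\hat\theta$ is not symmetric, assume A1--A3 as well. Then
\begin{equation}\label{eq:main}
\lim_{M\to\infty}\sup_{\pi\in\mathcal{P}_K}
\bigg|D_{K,\qC}^{N,M}(\pi)+\RKL(\pi,p_\pi)-\Big(C^{N,M}-\frac d2\Big)\bigg|=0 .
\end{equation}
\end{theorem}

In particular, A1--A5 imply \eqref{eq:main} for every choice of the MLE. This is Theorem 1 of \cite{KojimaKomaki2014}, with the same constant and the same uniformity in $\pi$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By A5, $\log Z(x^N)$ is integrable under every $\theta\in K$ once $M$ is large. By Lemma \ref{lem:symmetry} and A4, or by Lemma \ref{lem:ties} if $\hat\theta$ is not symmetric, $\E_\theta B_\theta\to d/2$ uniformly on $K$. So \eqref{eq:risk} and A5 give
\[
\sup_{\theta\in K}\bigg|\RKL(\theta,\qC)-\Big(C^{N,M}-\frac d2\Big)\bigg|\to0 .
\]
By \eqref{eq:bayes}, this supremum bounds the one in \eqref{eq:main}.
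\end{proof}

Two examples, both with $N\geq1$, clarify the role of A1--A3. In the first, the theorem applies although A1 fails. The second shows that A4 and A5 alone do not suffice when ties are broken by order.

\begin{example}[Normal Distributions with a Non-Lipschitz Parameter]\label{ex:normal}
\upshape
Take the normal distributions with mean $\theta^{1/3}$ and variance $1$, where $\Theta=\mathbf{R}$ and $K=[-1,1]$. Condition A1 fails at $\theta=0$. The MLE is unique, and $G_k(\theta)=\E_\theta[k(\bar z-\theta^{1/3})^2/2]=1/2$, where $\bar z$ is the sample mean. The map from $y^M$ to the residuals
\[
y_j-\frac1n\bigg(\sum_{i=1}^Nx_i+\sum_{i=1}^My_i\bigg),\qquad j=1,\ldots,M,
\]
is affine with determinant $1-M/n=N/n$, so $Z(x^N)=n/N$. Thus A4 and A5 hold, with $C^{N,M}=\log(n/N)$.
\end{example}

\begin{example}[Order-Dependent Tie-Breaking]
\upshape
Let $X=\Theta=[0,1]$ with the Lebesgue measure, and let $K=[1/4,3/4]$. Consider the degenerate model in which $p(z|\theta)=e^{1/2}$ if $z=\theta$ and $p(z|\theta)=1$ otherwise. The likelihood is maximized by the most frequent values in the sample; let $\hat\theta$ be the one that appears first. The sample points are almost surely distinct, so $G_k=1/2$. For every $x^N$ and almost every $y^M$, the MLE is one of the $x_i$ and none of the $y_j$. Hence $Z=1$, and $\qC=1$ almost everywhere. Conditions A4 and A5 hold with $C^{N,M}=0$. However, the KL risk of CNML3 is zero, so the supremum in \eqref{eq:main} equals $1/2$ for every $M$.
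\end{example}

\begin{remark}
\upshape
The finiteness of $Z$ required by A5 is a real restriction. For $p(z|\theta)=\theta e^{-\theta z}$ with $\Theta=(0,\infty)$, and $s=\sum_ix_i$, we have
\[
Z(x^N)=\int_0^\infty\dd u\,\frac{u^{M-1}}{\Gamma(M)}\Big(\frac{n}{s+u}\Big)^Me^{-nu/(s+u)}=\infty ,
\]
since the integrand is of order $1/u$ at infinity. CNML3 is therefore undefined for this model, which appears as Example 4 in \cite{KojimaKomaki2014}. Their theorem is not affected.
\end{remark}

Finally, we record what the proof gives before the limit is taken.

\begin{theorem}\label{thm:exact}
Fix $N$ and $M$. Let $\hat\theta$ be symmetric, and let $\log Z(x^N)$ be integrable under every $\theta\in K$. Then, for all $\pi\in\mathcal{P}_K$,
\[
D_{K,\qC}^{N,M}(\pi)+\RKL(\pi,p_\pi)
=\int_K\dd\pi(\theta)\bigg\{\E_\theta\log Z(x^N)-\frac{M}{N+M}\,G_{N+M}(\theta)\bigg\}.
\]
\end{theorem}
\begin{proof}
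Substitute Lemma \ref{lem:symmetry} into \eqref{eq:risk}, and the result into \eqref{eq:bayes}.
\end{proof}

When the expression in braces is constant on $K$, the priors that give the Bayes projection of CNML3 are exactly the LIPs, as in Theorem 2 of \cite{KojimaKomaki2014}. In Example \ref{ex:normal}, the constant is $\log(n/N)-M/(2n)$.

\section{Conclusion}\label{sec:conclusion}
We derived the relation between CNML3 and LIPs from the exchangeability of the sample. For a symmetric MLE, the KL risk of CNML3 is exactly the quantity in A5 minus $M/(N+M)$ times the quantity in A4. These two conditions therefore give the theorem by substitution. Conditions A1--A3 serve only to control an MLE that uses the order of the data.

\appendix
\section{Proof of Lemma \ref{lem:ties}}\label{sec:appendix}
The comparison of $\E_\theta B_\theta$ with $G_M$ and $G_{N+M}$ below is taken from \cite{KojimaKomaki2014}. The pointwise bound \eqref{eq:pointwise} replaces their tail lemma and their two H\"older estimates.

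\begin{proof}
Norms increase with the exponent, so A1 and A2 hold with $L^1$ norms, and we may take $r<\infty$ in A3. For $0<\varepsilon\leq\delta$, $\theta\in K$, $t\in\Theta$, and $z\in X$,
\begin{equation}\label{eq:pointwise}
\ell_\theta(z;t)\leq\varepsilon L(z)+\varepsilon^{r-1}T(z)^r+\varepsilon^{-2}|t-\theta| .
\end{equation}
Indeed, if $|t-\theta|\leq\varepsilon$, this follows from A1. Otherwise the last term exceeds $\varepsilon^{-1}$, and $\ell_\theta(z;t)\leq T(z)\leq\max\{\varepsilon^{r-1}T(z)^r,\varepsilon^{-1}\}$ by A3. With $\hat\theta_n:=\hat\theta(x^N,y^M)$, we have
\[
\ell_\theta(x^N,y^M;\hat\theta_n)-\sum_{i=1}^N\ell_\theta(x_i;\hat\theta_n)=B_\theta\leq\ell_\theta(y^M;\hat\theta(y^M)).
\]
Applying \eqref{eq:pointwise} to each $x_i$ and taking expectations, we obtain, for large $M$,
\[
G_{N+M}(\theta)-N\big\{\varepsilon\,\E_\theta L+\varepsilon^{r-1}\E_\theta T^r+\varepsilon^{-2}\E_\theta|\hat\theta_n-\theta|\big\}
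\leq\E_\theta B_\theta\leq G_M(\theta).
\]
Let $M\to\infty$ and then $\varepsilon\to0$. By A1--A4, both ends tend to $d/2$ uniformly on $K$.
\end{proof}

\end{document}
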